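\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\title{Exact Ascent and Convergence of Online Policy Gradient for Continuing Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns in a continuing task cannot return to its initial condition, so the policy gradients that it estimates belong to value functions other than the one it wants to maximize. For policies built from Gaussian kernels, Paternain, Bazerque and Ribeiro showed that these gradients are ascent directions outside a neighborhood of the critical points. Their kernel width depends on the size of that neighborhood and on the norm of the policy. In this work we remove the neighborhood. If the width of each Gaussian is drawn at random, or if the Gaussian is replaced by its average over the width, then the gradients make a uniformly acute angle at every policy. For Lipschitz transition densities this requires one explicit condition, which involves neither the accuracy nor the policy. The online algorithm then drives the gradient to zero with probability one. We bound its rate and its model order, and we need no smoothness of the reward and no assumption on policies of large norm. We also show that the change of kernel is necessary. No Gaussian kernel of fixed width gives exact ascent, and for densities of smoothness $\alpha$ in dimension $n$ a continuous reproducing kernel that does so exists if and only if $\alpha>n/2$.
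\end{abstract}

\section{Introduction}\label{sec_intro}

In reinforcement learning an agent improves its policy for a Markov decision process (MDP) from observed transitions and rewards \cite{suttonbarto}. When states and actions are continuous, a common approach is stochastic gradient ascent on the expected discounted reward. The variable may be a vector of parameters \cite{williams,sutton2000} or a function in a reproducing kernel Hilbert space (RKHS) \cite{lever,offline}. In both cases the gradient is an average over the states that follow the initial condition, and the usual unbiased estimates restart the system at every iteration.

Without restarts the states are sampled with the wrong weights. An update with mismatched weights need not be the gradient of any function \cite{nota}, and under function approximation it can stop at poor policies, which has motivated methods that learn a correction of the weights \cite{liu}. Uncorrected updates do converge for tabular policies, where each state has its own parameters \cite{laroche,wang}. For general parameterizations of finite ergodic MDPs, Wang, Zhou, He and Duan \cite{wang} bound the limit inferior of the squared norm of the normalized gradient by $O((1-\gamma)^2)$. This residual does not vanish for a given discount factor $\gamma$.

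The work closest to ours is that of Paternain, Bazerque and Ribeiro \cite{source}, whose setting and sampling scheme we adopt. They assume that the discounted state densities lie between constants $\beta$ and $B$, that the transition density is Lipschitz in the next state, and that the reward and the transitions are smooth in the current state and action. Their Theorem 1 states that, if the gradient of the objective has squared norm at least $\varepsilon$, then its inner product with the gradient from any later state exceeds $\varepsilon\beta/(2B)$. The width of their Gaussian kernel has to satisfy a condition that depends on $\varepsilon$ and on the norm of the policy. Assuming also that the value tends to its minimum as this norm diverges, their Theorem 2 concludes that the limit inferior of the squared gradient norm is below $\varepsilon$. A smaller $\varepsilon$ calls for a new kernel and a new run.

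We show in Theorem \ref{thm_ascent} that, for Gaussian kernels averaged over a Gamma distributed variance, one choice of the scale gives the bound $\varepsilon\beta/(2B)$ for all $\varepsilon$ and all policies. Apart from bounded rewards and the bounds $\beta$ and $B$, we use only Lipschitz or H\"older continuity in the next state. Theorem \ref{thm_convergence} then shows that the gradient tends to zero almost surely. After $K$ iterations its mean squared norm is $O(K^{-1/2})$, the usual rate of stochastic gradient methods with unbiased estimates \cite{ghadimi}, whenever the smoothness of the densities exceeds a quarter of the state dimension. The rate is polynomial otherwise. These two results concern initial states that have a density, and Theorem \ref{thm_pointwise} treats deterministic initial states. Finally, Theorem \ref{thm_necessity} shows that exact ascent is false for Gaussian kernels of any fixed width, and determines when any continuous reproducing kernel can provide it.

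The analytic tools are classical. The averaged kernels are Bessel potentials \cite[Ch. V]{stein70}, the resulting gradients are Sobolev gradients \cite{neuberger}, and Theorem \ref{thm_ascent} is an inequality of G\aa rding type \cite{garding} that rests on a commutator bound in the spirit of \cite{katoponce}. The threshold in Theorem \ref{thm_necessity} parallels the one found by Sch\"olpple and Steinwart \cite{scholpple} for embedding H\"older spaces in an RKHS.

\section{Problem Formulation}\label{sec_problem}

Let the state space $\cS\subset\R^n$ be a bounded Borel set with Lebesgue measure $|\cS|>0$, and let $\cA=\R^d$ be the action space. A pair $z=(s,a)$ yields the reward $r(s,a)$ and a next state with density $p(\cdot|z)$ on $\cS$. A policy is a function $h:\cS\to\R^d$, under which actions are drawn from $\pi_h(\cdot|s)=\mathcal N(h(s),\Sigma)$ for a fixed $\Sigma\succ0$. All functions are assumed measurable. For $\gamma\in(0,1)$ define
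\begin{equation}
U_s(h)=\E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,h,\ s_0=s\Big],\qquad
\rho_s^h=(1-\gamma)\sum_{t\ge0}\gamma^t\,P(s_t\in\cdot\,|\,h,\ s_0=s).
\end{equation}
We write $U_\mu(h)$ and $\rho_\mu^h$ when $s_0$ has law $\mu$, and $Q(s,a;h)$ for the value when $s_0=s$ and $a_0=a$. Set
\begin{equation}\label{eq_D}
\bar Q_h(s,u)=\E_{a\sim\mathcal N(u,\Sigma)}Q(s,a;h),\qquad
D_h(s)=\nabla_u\bar Q_h(s,h(s))=\E_{a\sim\pi_h(\cdot|s)}\big[Q(s,a;h)\Sigma^{-1}(a-h(s))\big].
\end{equation}
Let $\kappa$ be a bounded positive semidefinite scalar kernel, acting on each coordinate of the action. By the policy gradient theorem \cite{sutton2000,lever}, the gradient of $U_s$ in the RKHS of $\kappa$ is
\begin{equation}\label{eq_rkhs_gradient}
\nabla^\kappa U_s(h)=\frac1{1-\gamma}\int\kappa(y,\cdot)D_h(y)\,\rho_s^h(dy),
\end{equation}
and likewise for $U_\mu$. We denote the inner product of this space by $\langle\cdot,\cdot\rangle_\kappa$. The initial condition enters \eqref{eq_rkhs_gradient} only through the weights $\rho_s^h$.

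\subsection{Initial conditions in a continuing task}

In a continuing task each rollout begins with a transition out of the last pair of the previous rollout. The relevant initial laws are therefore
\begin{equation}
\cM=\Big\{\int p(\cdot|z)\,\lambda(dz)\ :\ \lambda\text{ is a probability measure on }\cS\times\cA\Big\}.
\end{equation}
We identify these laws with their densities. If $\mu\in\cM$, then $\rho_\mu^h\in\cM$ as well. The following two assumptions are in force throughout.

\begin{assumption}\label{as_reward}
There is a constant $B_r$ such that $|r(s,a)|\le B_r$ for all $s$ and $a$.
\end{assumption}

\begin{assumption}\label{as_bounds}
There are constants $0<\beta\le B$ such that $\beta\le\rho_\mu^h(y)\le B$ for all $\mu\in\cM$, all policies $h$ and all $y\in\cS$.
\end{assumption}

Assumption \ref{as_bounds} allows periodic behavior, such as a chain that alternates between the uniform laws on two disjoint cubes. It is the coverage condition of \cite{source}, with one clarification. That paper treats $\rho_s^h$ as a bounded density, although for a deterministic initial state
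\begin{equation}\label{eq_atom}
\rho_s^h=(1-\gamma)\delta_s+\gamma\rho^h_{\mu_s},\qquad \mu_s=\int p(\cdot|s,a)\,\pi_h(da|s)\in\cM .
\end{equation}
We impose the bounds after the first transition, where they are meaningful, and we account for the point mass in Theorem \ref{thm_pointwise}.

We write $\|\cdot\|_q$ for the norm of $L^q(\cS)$ and $\|\cdot\|_{L^q}$ for that of $L^q(\R^n)$. The letter $C$ denotes finite constants that depend only on $\cS,d,\gamma,\Sigma$, the constants in the assumptions, and the parameters $m,\ell,q$ of Section \ref{sec_online}. They never depend on a policy, an initial law or an iteration. Define
\begin{equation}
f_\mu^h=\frac{\rho_\mu^hD_h}{1-\gamma}\quad\text{on }\cS,\qquad f_\mu^h=0\quad\text{on }\R^n\setminus\cS .
\end{equation}
The next lemma shows that $f_\mu^h$ represents the derivative of $U_\mu$, even along unbounded perturbations.

\begin{lemma}\label{lem_expansion}
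For all $\mu\in\cM$, all policies $h$, all $q\in[1,2]$ and all $g\in L^q(\cS;\R^d)$ we have $|D_h|\le C$, $|f_\mu^h|\le C$, and
\begin{align}
|U_\mu(h+g)-U_\mu(h)|+\|f_\mu^{h+g}-f_\mu^h\|_1&\le C\|g\|_1,\label{eq_lipschitz}\\
\Big|U_\mu(h+g)-U_\mu(h)-\int f_\mu^h\cdot g\Big|&\le C\|g\|_q^q.\label{eq_taylor}
\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app_expansion}.
\end{proof}

\section{Online Policy Gradient}\label{sec_online}

\subsection{Kernels of Random Width}

Let $\varphi_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/(4t)}$, whose Fourier transform is $e^{-t|\xi|^2}$. Fix an order $m>0$ and a scale $\ell>0$, and let $\tau$ have the Gamma density $\tau^{m-1}e^{-\tau}/\Gamma(m)$. The average of the Gaussians $\varphi_{\ell^2\tau}$ is the probability density
\begin{equation}\label{eq_G}
G=\E\,\varphi_{\ell^2\tau},\qquad \widehat G(\xi)=(1+\ell^2|\xi|^2)^{-m}.
\end{equation}
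Let $J=(I-\ell^2\Delta)^{1/2}$, and let $\cH$ be the Sobolev space $H^m(\R^n;\R^d)$ with norm $\|g\|_\cH=\|J^mg\|_{L^2}$. If $m>n/2$, then $G$ is continuous and $\cH$ is the RKHS of the Mat\'ern kernel $G(s-s')$. If $m\le n/2$, then $\cH$ is not an RKHS and $G$ has an integrable singularity at the origin, where we set $G(0)=0$. In both cases \eqref{eq_taylor} with $q=2$ shows that $g\mapsto U_\mu(h+g)$ is Fr\'echet differentiable on $\cH$. Its gradient at $g=0$ is
\begin{equation}\label{eq_gradient}
\nabla U_\mu(h)=G*f_\mu^h,\qquad\text{that is,}\qquad \langle\nabla U_\mu(h),g\rangle_\cH=\int f_\mu^h\cdot g\quad\text{for all }g\in\cH .
\end{equation}

The Fourier transform of any Gaussian kernel $\kappa$ is at most a constant multiple of $\widehat G$. Plancherel's identity thus gives a constant $c_\kappa$, independent of $\mu$ and $h$, such that
\begin{equation}\label{eq_domination}
\|\nabla^\kappa U_\mu(h)\|_\kappa\le c_\kappa\|\nabla U_\mu(h)\|_\cH .
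\end{equation}
Hence our convergence bounds also apply to the gradient norm used in \cite{source}, for every width.

\subsection{Online Implementation}

Algorithm \ref{alg_online} uses the geometric horizons of \cite{offline,source}. At iteration $k$ it adds to the policy one translate of a function $\psi_k$, for which we allow two choices.
\begin{itemize}
\item[(G)] $\psi_k=\varphi_{\ell^2\tau_k}$, where $\tau_k$ is a fresh independent copy of $\tau$. We call $q\in(1,2]$ \emph{admissible} if $q-1<2m/n$.
\item[(M)] $\psi_k=G$. We call $q\in(1,2]$ \emph{admissible} if $(q-1)/q<2m/n$.
\end{itemize}
Admissible exponents always exist, and we fix one. Under (G) the policy is a finite sum of Gaussian kernels. Under (M) with $m>n/2$, the method is that of \cite{source} run with a Mat\'ern kernel.

\begin{algorithm}
\caption{Online policy gradient}\label{alg_online}
\begin{algorithmic}[1]
\Require deterministic step sizes $\eta_k\in(0,1]$ and budgets $\epsilon_k\ge0$, and a first pair $z_0=(s_0,a_0)$ with any law
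\State $h_0=0$
\For{$k=0,1,\ldots$}
\State Draw independent $T,T'$ with $P(T=t)=P(T'=t)=(1-\gamma)\gamma^t$ for $t\ge0$
\State Let the system move to $x_0\sim p(\cdot|z_k)$ and follow $\pi_{h_k}$, observing the pairs $(x_t,a'_t)$ for $0\le t\le T+T'$
\State Set $y_k=x_T$, $z_{k+1}=(x_{T+T'},a'_{T+T'})$ and $X_k=\frac1{1-\gamma}\big(\sum_{t=T}^{T+T'}r(x_t,a'_t)\big)\Sigma^{-1}(a'_T-h_k(y_k))$
\State Update and compress: $h_{k+1}=h_k+\eta_kX_k\psi_k(\cdot-y_k)+b_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\cF_k$ be generated by everything drawn before iteration $k$, and let $\nu_k=p(\cdot|z_k)\in\cM$. Both $h_k$ and $\nu_k$ are $\cF_k$-measurable.

\begin{proposition}\label{prop_unbiased}
The direction $\hat g_k=X_k\psi_k(\cdot-y_k)$ satisfies
\begin{equation}
\E[\hat g_k|\cF_k]=\nabla U_{\nu_k}(h_k),\qquad \E[|X_k|^2|\cF_k]\le C,\qquad \E[\|\hat g_k\|_q^q|\cF_k]\le C .
\end{equation}
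\end{proposition}
\begin{proof}
Given $\cF_k$, the point $y_k$ has density $\rho_{\nu_k}^{h_k}$. Since $P(T'\ge t)=\gamma^t$, the sum of rewards in $X_k$ has conditional mean $Q(y_k,a'_T;h_k)$. Thus $\E[X_k|\cF_k,y_k]=D_{h_k}(y_k)/(1-\gamma)$. The function $\psi_k$ is independent of $(\cF_k,X_k,y_k)$ and has mean $G$, which proves the first claim. The second holds because $T'$ and the Gaussian noise are independent and square integrable. For the third it suffices to show that $\E\|\psi_k\|_{L^q}^q<\infty$. We have $\|\varphi_t\|_{L^q}^q\le(4\pi t)^{-n(q-1)/2}$, and $\E\tau^{-c}<\infty$ for $c<m$. This settles (G). For (M), Minkowski's inequality gives $\|G\|_{L^q}\le C\,\E\tau^{-n(q-1)/(2q)}<\infty$.
\end{proof}

The term $b_k$ is the error made in compressing the expansion. It may be any function of the samples drawn in iterations $0,\ldots,k$, provided that
\begin{equation}\label{eq_budget}
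\E[\|b_k\|_1|\cF_k]\le\eta_k\epsilon_k .
\end{equation}
One may take $b_k=0$. Under (M) with $m>n/2$ one may use kernel orthogonal matching pursuit, as in \cite{koppel,source}, because $\|b_k\|_1\le|\cS|^{1/2}\|b_k\|_\cH$. The following rule is available in all cases. It bounds the model order, that is, the number of terms in the expansion.

\begin{proposition}\label{prop_rounding}
For every $\epsilon\in(0,1]$ there is a dictionary of at most $C\epsilon^{-n-1-n/(2m)}\log(2/\epsilon)$ functions, and a rule that replaces $\psi_k(\cdot-y_k)$ by one of them or by zero, such that \eqref{eq_budget} holds with $\epsilon_k=\epsilon$ for all $k$.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app_rounding}.
\end{proof}

By Proposition \ref{prop_unbiased} the algorithm follows the gradient of $U_{\nu_k}$, which changes with $k$. The next section shows that each of these gradients increases every $U_\mu$.

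\section{Every gradient is an exact ascent direction}\label{sec_ascent}

Fix $h$ and $\mu,\nu\in\cM$. The two derivatives differ by a positive weight,
\begin{equation}\label{eq_weight}
f_\nu^h=wf_\mu^h,\qquad w=\rho_\nu^h/\rho_\mu^h\in[\beta/B,\,B/\beta].
\end{equation}
Multiplication by $w$ is a positive operator on $L^2$. We need it to remain positive for the inner product defined by the kernel, and this requires some regularity of $w$. For $\alpha>0$ let $j$ be the largest integer strictly smaller than $\alpha$. We denote by $C^\alpha(\R^n)$ the space of functions whose derivatives of orders $0,\ldots,j$ are bounded and whose derivatives of order $j$ are $(\alpha-j)$-H\"older.

\begin{assumption}\label{as_regularity}
One of the following conditions holds.
\begin{itemize}
\item[(L)] For all $z$ and all $y,y'\in\cS$ we have $|p(y|z)-p(y'|z)|\le L_p|y-y'|$.
\item[(H)] For some $\alpha>0$, the function $p(y|z)$ has a jointly measurable extension to $y\in\R^n$ with $\|p(\cdot|z)\|_{C^\alpha}\le L_\alpha$ for all $z$.
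\end{itemize}
\end{assumption}

Condition (L) is part of \cite[Assumption 2]{source}. Both conditions pass to mixtures, and hence to $\rho_\mu^h$. Under (L), the function $\log w$ is Lipschitz on $\cS$ with constant $2L_p/\beta$. We extend it to $\R^n$ with the same constant by McShane's theorem, and truncate it at $\pm\log(B/\beta)$. This gives an extension of $w$ with
\begin{equation}\label{eq_extension}
\beta/B\le w\le B/\beta,\qquad |\nabla w|\le(2L_p/\beta)\,w\quad\text{almost everywhere in }\R^n.
\end{equation}

It is instructive to look first at a Gaussian kernel of fixed width.

\begin{proposition}\label{prop_gaussian}
Assume (L). Let $\kappa(s,s')=e^{-(s-s')^\top\Sigma_\kappa^{-1}(s-s')/2}$ and $Z=\sqrt{\det(2\pi\Sigma_\kappa)}$. Then, with $C$ independent of $\Sigma_\kappa$,
\begin{equation}\label{eq_gaussian}
\langle\nabla^\kappa U_\mu(h),\nabla^\kappa U_\nu(h)\rangle_\kappa\ge\frac\beta B\|\nabla^\kappa U_\mu(h)\|_\kappa^2-C\sqrt{Z\operatorname{tr}\Sigma_\kappa}\,\|\nabla^\kappa U_\mu(h)\|_\kappa .
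\end{equation}
\end{proposition}
\begin{proof}
Let $f=f_\mu^h$ and let $\phi$ be the density of $\mathcal N(0,\Sigma_\kappa/2)$. The left side equals $Z\langle\phi*f,\phi*(wf)\rangle_{L^2}$, and $\|\nabla^\kappa U_\mu(h)\|_\kappa^2=Z\|\phi*f\|_{L^2}^2$. By \eqref{eq_extension} and Young's inequality,
\[
\|\phi*(wf)-w\,(\phi*f)\|_{L^2}\le C\|f\|_{L^2}\int|x|\phi(x)\,dx\le C\sqrt{\operatorname{tr}\Sigma_\kappa}.
\]
The claim follows from $w\ge\beta/B$ and the Cauchy--Schwarz inequality.
\end{proof}

This already removes the norm of $h$ from the kernel condition of \cite[Theorem 1]{source}. The error term, however, dominates near the critical points. The reason is that a Gaussian kernel almost ignores the high frequencies of $f$, while multiplication by $w$ can move them to low frequencies. Since $\widehat G$ decays only polynomially, for $G$ the error can be bounded by the main term itself. When $m=1$ this follows from the product rule. For other orders we use the next lemma, in which a function also stands for the operator of multiplication by it.

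\begin{lemma}\label{lem_commutator}
Let $v:\R^n\to\R$ be bounded, with Fourier transform supported in $\{|\xi|\le R\}$, where $R>0$. Then for every $m\ge0$,
\begin{equation}
\|J^mvJ^{-m}-v\|_{L^2\to L^2}\le e\big((1+n\ell R)^m-1\big)\|v\|_{L^\infty}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app_commutator}.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm_ascent}
Let Assumptions \ref{as_reward}--\ref{as_regularity} hold, and choose the kernel as follows.
\begin{itemize}
\item[(i)] Under (L), take $m=1$ and $\ell L_p<\beta$, and set $\theta=(\beta-\ell L_p)/B$.
\item[(ii)] Under (H), take $0<m<\alpha$ and $\ell\le\ell_0$, and set $\theta=\beta/(2B)$. Here $\ell_0>0$ is a constant that depends only on $n,m,\alpha,L_\alpha,\beta,B$.
\end{itemize}
Then for every policy $h$ and all $\mu,\nu\in\cM$,
\begin{equation}\label{eq_ascent}
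\langle\nabla U_\mu(h),\nabla U_\nu(h)\rangle_\cH\ge\theta\max\big\{\|\nabla U_\mu(h)\|_\cH^2,\ \|\nabla U_\nu(h)\|_\cH^2\big\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $g=\nabla U_\mu(h)$. For any extension of $w$ such that $wg\in\cH$, equations \eqref{eq_gradient} and \eqref{eq_weight} give
\begin{equation}
\langle\nabla U_\nu(h),g\rangle_\cH=\int f_\nu^h\cdot g=\int f_\mu^h\cdot(wg)=\langle g,wg\rangle_\cH .
\end{equation}
By the symmetry between $\mu$ and $\nu$, it suffices to find such an extension with $\langle g,wg\rangle_\cH\ge\theta\|g\|_\cH^2$. We prove this for every $g\in\cH$. The inequality splits over coordinates, so we may take $g$ to be scalar.

In case (i) we use the extension \eqref{eq_extension}. It is bounded and Lipschitz, so $wg\in\cH$ and
\begin{equation}
\langle g,wg\rangle_\cH=\int w\,(g^2+\ell^2|\nabla g|^2)+\ell^2\int g\,\nabla w\cdot\nabla g .
\end{equation}
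The last integrand satisfies
\[
\ell^2|g\,\nabla w\cdot\nabla g|\le\frac{\ell L_p}{\beta}\,w\cdot2\ell|g||\nabla g|\le\frac{\ell L_p}\beta\,w\,(g^2+\ell^2|\nabla g|^2).
\]
Therefore $\langle g,wg\rangle_\cH\ge(1-\ell L_p/\beta)(\beta/B)\|g\|_\cH^2=\theta\|g\|_\cH^2$.

In case (ii), fix a smooth function $\Psi:\R^2\to[3\beta/(4B),\infty)$ that is constant outside a compact set and satisfies $\Psi(x,y)=x/y$ on $[\beta,B]^2$. Apply $\Psi$ to the extensions of $\rho_\nu^h$ and $\rho_\mu^h$ given by (H). This yields an extension $w\ge3\beta/(4B)$ whose $C^\alpha$ norm is bounded in terms of $n,\alpha,L_\alpha,\beta,B$. We use the Littlewood--Paley decomposition of H\"older functions \cite[Ch. VI]{stein93}. It states that $w=\sum_{j\ge0}w_j$ uniformly, where the $w_j$ are real, $\widehat w_j$ is supported in $\{|\xi|\le2^j\}$, and $\|w_j\|_{L^\infty}\le c_{n,\alpha}2^{-j\alpha}\|w\|_{C^\alpha}$. By Lemma \ref{lem_commutator},
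\begin{equation}
\sum_{j\ge0}\|J^mw_jJ^{-m}-w_j\|_{L^2\to L^2}\le c\sum_{j\ge0}2^{-j\alpha}\big((1+n\ell2^j)^m-1\big)=:\omega(\ell),
\end{equation}
where $c$ depends only on $n,\alpha,L_\alpha,\beta,B$. The series is finite because $m<\alpha$. Hence $\sum_jw_jg$ converges in $\cH$, and its limit is $wg$. The function $\omega$ is increasing, and $\omega(\ell)\to0$ as $\ell\to0$ by dominated convergence. Choose $\ell_0$ with $\omega(\ell_0)\le\beta/(4B)$. For $\ell\le\ell_0$ and $u=J^mg$ we obtain
\[
\langle g,wg\rangle_\cH=\langle u,J^mwJ^{-m}u\rangle_{L^2}\ge\int wu^2-\omega(\ell)\|u\|_{L^2}^2\ge\frac\beta{2B}\|g\|_\cH^2 .\qedhere
\]
\end{proof}

Under (L), any $\ell$ with $\ell L_p\le\beta/2$ gives $\theta\ge\beta/(2B)$. The inner product is then at least $\varepsilon\beta/(2B)$ whenever $\|\nabla U_\mu(h)\|_\cH^2\ge\varepsilon$. This is the bound of \cite[Theorem 1]{source}, now valid for all $\varepsilon$ and all $h$ with a single kernel. In particular, the convergence analysis no longer has to keep the iterates bounded.

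\section{Convergence Analysis of the Online Algorithm}\label{sec_convergence}

In this section $m$ and $\ell$ are chosen as in Theorem \ref{thm_ascent}. We measure progress by the largest gradient over all initial laws,
\begin{equation}
N(h)=\sup_{\mu\in\cM}\|\nabla U_\mu(h)\|_\cH .
\end{equation}
Since $\|G*f\|_\cH\le\|f\|_{L^2}$, Lemma \ref{lem_expansion} gives
\begin{equation}\label{eq_N}
N(h)\le C,\qquad |N(h)-N(h')|^2\le\sup_{\mu\in\cM}\|f_\mu^h-f_\mu^{h'}\|_2^2\le C\|h-h'\|_1 .
\end{equation}
We first bound the expected gain of one iteration.

\begin{lemma}\label{lem_step}
For every $\mu\in\cM$ and every $k\ge0$,
\begin{equation}\label{eq_step}
\E[U_\mu(h_{k+1})|\cF_k]\ge U_\mu(h_k)+\theta^3\eta_kN(h_k)^2-C(\eta_k^q+\eta_k\epsilon_k).
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq_taylor} to the perturbation $\eta_k\hat g_k$ and \eqref{eq_lipschitz} to $b_k$. This gives
\[
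U_\mu(h_{k+1})\ge U_\mu(h_k)+\eta_k\int f_\mu^{h_k}\cdot\hat g_k-C\eta_k^q\|\hat g_k\|_q^q-C\|b_k\|_1 .
\]
Proposition \ref{prop_unbiased} and \eqref{eq_budget} bound the conditional means of the last two terms. The integral has conditional mean $\langle\nabla U_\mu(h_k),\nabla U_{\nu_k}(h_k)\rangle_\cH\ge\theta\|\nabla U_\mu(h_k)\|_\cH^2$. Finally, \eqref{eq_ascent} and the Cauchy--Schwarz inequality give $\|\nabla U_\mu(h)\|_\cH\ge\theta\|\nabla U_\nu(h)\|_\cH$ for every $\nu\in\cM$. Hence $\|\nabla U_\mu(h_k)\|_\cH\ge\theta N(h_k)$.
\end{proof}

Inequality \eqref{eq_step} holds at every iteration, however small the gradient is. This is what yields exact convergence.

\begin{theorem}\label{thm_convergence}
Under the hypotheses of Theorem \ref{thm_ascent}, let $q$ be admissible and let \eqref{eq_budget} hold. The iterates of Algorithm \ref{alg_online} have the following properties.
\begin{itemize}
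\item[(a)] If $\sum_k\eta_k=\infty$ and $\sum_k(\eta_k^q+\eta_k\epsilon_k)<\infty$, then $\lim_{k\to\infty}N(h_k)=0$ with probability one. Moreover, $U_\mu(h_k)$ converges with probability one for each $\mu\in\cM$.
\item[(b)] If $\eta_k=\eta$ and $\epsilon_k=\epsilon$ are constant, then for every $K\ge1$
\begin{equation}\label{eq_rate}
\frac1K\sum_{k<K}\E N(h_k)^2\le C\Big(\frac1{\eta K}+\eta^{q-1}+\epsilon\Big),
\end{equation}
and $\liminf_kN(h_k)^2\le C(\eta^{q-1}+\epsilon)$ with probability one. With the rule of Proposition \ref{prop_rounding}, the model order never exceeds $C\epsilon^{-n-1-n/(2m)}\log(2/\epsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
Sum \eqref{eq_step} and use $|U_\mu|\le B_r/(1-\gamma)$. For all $j<K$ we get
\begin{equation}\label{eq_summed}
\sum_{k=j}^{K-1}\eta_k\E[N(h_k)^2|\cF_j]\le C\Big(1+\sum_{k=j}^{K-1}(\eta_k^q+\eta_k\epsilon_k)\Big).
\end{equation}

We begin with (b). The case $j=0$ gives \eqref{eq_rate}. Let $Y=\liminf_kN(h_k)^2$, which is bounded. Dividing \eqref{eq_summed} by $\eta K$ and using Fatou's lemma gives $\E[Y|\cF_j]\le C(\eta^{q-1}+\epsilon)$ for every $j$. By L\'evy's upward theorem, $\E[Y|\cF_j]\to Y$ almost surely, so $Y$ obeys the same bound. Under the rule of Proposition \ref{prop_rounding} all iterates lie in the span of one dictionary, which bounds the model order.

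We turn to (a). By \eqref{eq_step}, $U_\mu(h_k)+C\sum_{i<k}(\eta_i^q+\eta_i\epsilon_i)$ is a bounded submartingale, so $U_\mu(h_k)$ converges. By \eqref{eq_summed} and \eqref{eq_budget}, almost surely
\begin{equation}\label{eq_summable}
\sum_k\eta_kN(h_k)^2<\infty,\qquad\sum_k\|b_k\|_1<\infty .
\end{equation}
We pass from this to a limit by an excursion argument, as in \cite{bertsekas}. Since $\sum_k\eta_k^2<\infty$, the martingale $\sum_k\eta_k(|X_k|-\E[|X_k|\,|\,\cF_k])$ converges almost surely. Also $\|h_{k+1}-h_k\|_1\le\eta_k|X_k|+\|b_k\|_1$, because $\psi_k$ is a probability density. Set $t_k=\sum_{i<k}\eta_i$. By \eqref{eq_N}, almost surely there is a sequence $o_k\to0$ such that
\[
|N(h_j)-N(h_k)|^2\le C_1(t_j-t_k)+o_k\qquad\text{for all }j\ge k,
\]
where $C_1$ is a constant. Suppose that $N(h_k)\ge2\delta>0$ for infinitely many $k$, and take any such $k$ with $o_k\le\delta^2/2$. Then $N(h_j)\ge\delta$ for all $j\ge k$ with $t_j-t_k\le\delta^2/(2C_1)$. Since $t_j\to\infty$, the steps $\eta_j$ with these indices add up to more than $\delta^2/(2C_1)$. Thus $\sum_{j\ge k}\eta_jN(h_j)^2\ge\delta^4/(2C_1)$ for infinitely many $k$, which contradicts \eqref{eq_summable}.
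\end{proof}

The choice $\eta=K^{-1/q}$ and $\epsilon=\eta^{q-1}$ makes \eqref{eq_rate} of order $K^{-(q-1)/q}$. Under (M) we may take $q=2$ as soon as $m>n/4$. The rate is therefore $K^{-1/2}$ for Lipschitz densities when $n\le3$, and in any dimension when $\alpha>n/4$. If $m\le n/4$, every exponent smaller than $2m/n$ is attained. An iteration takes $(1+\gamma)/(1-\gamma)$ transitions on average.

It remains to consider deterministic initial states. By \eqref{eq_rkhs_gradient} and \eqref{eq_atom}, every kernel with $\kappa(y,y)\le1$, and in particular every Gaussian kernel, satisfies
\begin{equation}\label{eq_W}
\|\nabla^\kappa U_s(h)\|_\kappa\le W_s(h):=|D_h(s)|+\frac{B}{1-\gamma}\|D_h\|_1 .
\end{equation}
A small $N(h)$ does not by itself make $W_s(h)$ small, since $D_h$ might oscillate rapidly. We show that the iterates do not develop such oscillations fast enough. For this we need regularity in the current state. The second alternative below is among the smoothness conditions used in \cite{source}.

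\begin{assumption}\label{as_state}
Either the functions $r(s,a)$ and $p(y|s,a)$, or their gradients with respect to $a$, are Lipschitz in $s$ uniformly in $a$ and $y$.
\end{assumption}

\begin{theorem}\label{thm_pointwise}
Consider case (i) of Theorem \ref{thm_ascent}. Let Assumption \ref{as_state} and the conditions of Theorem \ref{thm_convergence}(a) hold, and set $t_K=\sum_{k<K}\eta_k$. Then with probability one
\begin{equation}\label{eq_strong}
\lim_{K\to\infty}\frac1{t_K}\sum_{k<K}\eta_k\int_\cS W_s(h_k)^2\,ds=0 .
\end{equation}
Moreover, for almost every $s_0\in\cS$, the algorithm started at $s_0$ satisfies $\liminf_kW_{s_0}(h_k)=0$ with probability one.
\end{theorem}
\begin{proof}
Write $h_k=u_k+e_k$, where
\[
u_k=\sum_{i<k}\eta_i\nabla U_{\nu_i}(h_i),\qquad e_k=\sum_{i<k}(\eta_i\zeta_i+b_i),\qquad \zeta_i=\hat g_i-\nabla U_{\nu_i}(h_i).
\]
Let $A_K=\sum_{k<K}\eta_kN(h_k)$, so that $\|u_k\|_\cH\le A_K$ for $k\le K$. For each $j\le K$ the Cauchy--Schwarz inequality gives $A_K\le A_j+\sqrt{t_K}\,(\sum_{k\ge j}\eta_kN(h_k)^2)^{1/2}$. By \eqref{eq_summable}, $A_K=o(\sqrt{t_K})$ almost surely.

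For each $s$ the variables $\zeta_i(s)$ are martingale differences. Apply the Burkholder--Davis--Gundy inequality, use $q/2\le1$, and integrate over $s$. With Proposition \ref{prop_unbiased} this gives
\[
\E\sup_{j\ge k}\Big\|\sum_{i=k}^j\eta_i\zeta_i\Big\|_q^q\le C\sum_{i\ge k}\eta_i^q\,\E\|\zeta_i\|_q^q\le C\sum_{i\ge k}\eta_i^q\longrightarrow0 .
\]
Together with \eqref{eq_summable}, this shows that $e_k$ converges in $L^1(\cS)$ almost surely. Fix an outcome with these two properties, and fix $\delta>0$. Choose $\bar e\in C_c^\infty(\R^n;\R^d)$ such that $\|e_k-\bar e\|_1\le\delta$ for all large $k$.

We have $Q(s,a;h)=r(s,a)+\gamma\int U_y(h)p(y|s,a)\,dy$. By Assumption \ref{as_state}, the function $Q(s,\cdot;h)-Q(s',\cdot;h)$ has either its supremum norm or its Lipschitz constant bounded by $C|s-s'|$. In both cases $\nabla_u\bar Q_h(s,u)$ is Lipschitz in $s$, uniformly in $u$ and $h$. It is also bounded and Lipschitz in $u$ (Appendix \ref{app_expansion}). Extend each coordinate of $\nabla_u\bar Q_{h_k}$ to a bounded Lipschitz function on $\R^n\times\R^d$, with the same constants. Multiply the extension by a fixed smooth function of $s$ that has compact support and equals one on $\cS$, and call the result $F_k$. Define $v_k(s)=F_k(s,u_k(s)+\bar e(s))$. Since $\cH=H^1$, the chain rule for Lipschitz maps gives, for all large $k\le K$,
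\[
\|v_k\|_\cH\le C(1+\|\bar e\|_\cH+A_K),\qquad \|v_k-D_{h_k}\|_1\le C\|e_k-\bar e\|_1\le C\delta .
\]
For any $\mu\in\cM$ we then obtain from \eqref{eq_gradient}
\[
\beta\|D_{h_k}\|_2^2\le\int f_\mu^{h_k}\cdot D_{h_k}\le\int f_\mu^{h_k}\cdot v_k+C\delta\le CN(h_k)(1+\|\bar e\|_\cH+A_K)+C\delta .
\]
The finitely many remaining $k$ do not affect the limit of the weighted average. Therefore
\[
\limsup_{K\to\infty}\frac1{t_K}\sum_{k<K}\eta_k\|D_{h_k}\|_2^2\le C\limsup_{K\to\infty}\frac{A_K(1+\|\bar e\|_\cH+A_K)}{t_K}+C\delta=C\delta .
\]
Since $\delta$ is arbitrary and $\int_\cS W_s(h)^2ds\le C\|D_h\|_2^2$, this proves \eqref{eq_strong}.

For the last claim, note that the iterates depend on $z_0$ only through the first state $x_0$ of iteration $0$. Pick $\mu\in\cM$, and choose the law of $z_0$ so that this state has density $\rho_\mu^0\in\cM$, which is at least $\beta$ on $\cS$. Let $P_*$ be the resulting law of $(h_k)$. By \eqref{eq_strong} and Fatou's lemma, $P_*$-almost surely $\liminf_kW_s(h_k)=0$ for almost every $s$. By Fubini's theorem, for almost every $s$ this holds $P_*$-almost surely. When the algorithm starts at $s$, the state $x_0$ has a density on $\cS$. The law of $(h_k)$ is then absolutely continuous with respect to $P_*$, and the claim follows.
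\end{proof}

By \eqref{eq_W}, for almost every $s_0$ we have $\liminf_k\|\nabla^\kappa U_{s_0}(h_k)\|_\kappa=0$ for all Gaussian kernels at once. This is the conclusion of \cite[Theorem 2]{source} with zero in place of $\varepsilon$, and with the point mass at $s_0$ included.

\section{Examples in Which Fixed Kernels Fail}\label{sec_examples}

Theorem \ref{thm_ascent} does not cover a Gaussian of fixed width, and under (L) with $n\ge2$ its kernel $G$ is unbounded. A family of simple MDPs shows that neither feature can be avoided.

\begin{theorem}\label{thm_necessity}
Let $\cS=[0,1]^n$, $d=1$, $\alpha>0$ and $\delta\in(0,1)$. Let $\kappa$ be a continuous positive semidefinite kernel on $\cS$ that is not identically zero. Suppose that $\alpha\le n/2$ or that $\kappa$ is infinitely differentiable. Then there is an MDP with infinitely differentiable $r$ and $p$, satisfying $|r|\le1$ and $\|p(\cdot|z)-1\|_{C^\alpha}\le\delta$ for all $z$, in which
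\begin{equation}
\langle\nabla^\kappa U_\mu(0),\nabla^\kappa U_\nu(0)\rangle_\kappa<0\qquad\text{and}\qquad\langle\nabla^\kappa U_s(0),\nabla^\kappa U_{s'}(0)\rangle_\kappa<0
\end{equation}
for some $\mu,\nu\in\cM$ and some $s,s'\in\cS$.
\end{theorem}
\begin{proof}
Write $(f,g)=\iint f(y)\kappa(y,y')g(y')\,dy\,dy'$. Let $\chi(s)=\cos(2\pi s_{(1)})$, where $s_{(1)}$ is the first coordinate of $s$. Fix states $s^0,s^+,s^-$ at which $\chi$ equals $0,1,-1$. The kernel is positive near some point of the diagonal. Hence there is a smooth $\phi$, with compact support in the interior of $\cS$, that vanishes at these three states and satisfies $(\phi,\phi)=1$.

Let $j$ range over the vectors of positive integers with $|j|>1$. Set $c_j(y)=\cos(2\pi j\cdot y)$ and
\[
p(y|s,a)=1+a_*|j|^{-\alpha}\chi(s)c_j(y).
\]
Here $a_*>0$ is independent of $j$ and small enough that the bound on the $C^\alpha$ norm holds. The functions $c_j$, $\chi$ and $\chi c_j$ integrate to zero over $\cS$, so the state is uniform from the second transition on. Thus the initial law $p(\cdot|s,a)$ has discounted density $1+\sigma_j\chi(s)c_j$, where $\sigma_j=(1-\gamma)a_*|j|^{-\alpha}$.

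For $f$ in the span of $\phi$ and $c_j\phi$, let $r(s,a)$ be a small positive multiple of $f(s)\sin a$. The transitions do not depend on the action, so $D_0$ is a positive multiple of $f$. The inner product of the gradients for the initial laws $p(\cdot|s^0,a)$ and $p(\cdot|s^\pm,a)$ is then a positive multiple of
\begin{equation}\label{eq_sign}
(f,f)\pm\sigma_j(f,c_jf).
\end{equation}
By \eqref{eq_atom}, the same is true for the initial states $s^0$ and $s^\pm$, because $f$ vanishes there. It suffices to make \eqref{eq_sign} negative for some $j$, $f$ and sign.

Suppose instead that $\sigma_j|(f,c_jf)|\le(f,f)$ for all such $j$ and $f$. Apply this to $f=\phi\pm tc_j\phi$ with $t>0$, and take the difference of the two values of $(f,c_jf)$. We obtain
\begin{equation}\label{eq_polarization}
2t\sigma_j\big[(\phi,c_j^2\phi)+(c_j\phi,c_j\phi)\big]\le2+2t^2(c_j\phi,c_j\phi).
\end{equation}
Since $c_j^2=(1+c_{2j})/2$, the Riemann--Lebesgue lemma gives $(\phi,c_j^2\phi)\ge1/4$ for large $|j|$. Taking $t=8/\sigma_j$ in \eqref{eq_polarization} yields
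\begin{equation}\label{eq_lower}
(c_j\phi,c_j\phi)\ge\frac{\sigma_j^2}{64}=\frac{(1-\gamma)^2a_*^2}{64}\,|j|^{-2\alpha}\qquad\text{for all large }|j|.
\end{equation}

If $\kappa$ is infinitely differentiable, integration by parts shows that the left side decays faster than every power of $|j|$. This contradicts \eqref{eq_lower}.

For a general $\kappa$, write $\kappa(y,y')=\sum_ig_i(y)g_i(y')$, where $(g_i)$ is an orthonormal basis of its separable RKHS. The functions $\sqrt2c_j$ are orthonormal in $L^2(\cS)$, so Bessel's inequality gives
\[
2\sum_j(c_j\phi,c_j\phi)=\sum_i\sum_j\Big(\int\sqrt2\,c_j\phi\,g_i\Big)^2\le\sum_i\int\phi^2g_i^2=\int\phi(y)^2\kappa(y,y)\,dy<\infty .
\]
With \eqref{eq_lower} this forces $\sum_j|j|^{-2\alpha}<\infty$, which is false when $\alpha\le n/2$.
\end{proof}

These MDPs satisfy Assumption \ref{as_bounds} with $\beta=1-\delta$ and $B=1+\delta$. Hence the error term in \eqref{eq_gaussian} cannot be dropped for any width, even when the densities are very smooth and almost uniform. For Lipschitz densities and $n\ge2$, no other continuous reproducing kernel gives exact ascent either. On the other hand, if $\alpha>n/2$, Theorem \ref{thm_ascent}(ii) applies with $n/2<m<\alpha$, and $G$ is then a continuous reproducing kernel. On the cube, for prescribed constants $\beta<1<B$ and $L_\alpha>1$, a nonzero continuous reproducing kernel with the exact ascent property thus exists if and only if $\alpha>n/2$.

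\section{Conclusion}

We studied policy gradient without restarts for the discounted objective. Once the Gaussian kernel is averaged over its width, the gradients for all initial laws that the system can produce make a uniformly acute angle at every policy. The online algorithm then drives all of them to zero. With constant steps it attains a polynomial rate, and its model order is polynomial in the inverse of the compression budget. Exact ascent is impossible for a fixed Gaussian, and continuous reproducing kernels achieve it exactly when the smoothness of the densities exceeds half the dimension. As in \cite{source}, the results rely on a coverage assumption and concern critical points, which need not be global maxima. For deterministic initial states we obtained no rate, and a null set of states is excluded.

\appendix

\subsection{Proof of Lemma \ref{lem_expansion}}\label{app_expansion}

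We have $|Q|\le B_r/(1-\gamma)$. Differentiating the Gaussian density in \eqref{eq_D} shows that $\bar Q_h$ and its first two derivatives in $u$ are bounded by $cB_r$, where $c$ depends only on $\gamma$, $d$ and $\Sigma$. This bounds $D_h$ and $f_\mu^h$. Let
\[
\Lambda(s)=\bar Q_h(s,h(s)+g(s))-\bar Q_h(s,h(s)),\qquad [g]=\int_\cS\min\{|g|,1\}\le\|g\|_1 .
\]
The bounds on the derivatives give
\begin{equation}\label{eq_Lambda}
|\Lambda|\le2cB_r\min\{|g|,1\},\qquad|\Lambda-D_h\cdot g|\le C\min\{|g|^2,|g|\}\le C|g|^q .
\end{equation}
Telescoping $\gamma^tU_{s_t}(h)$ along a trajectory of the policy $h+g$ gives the performance difference identity \cite{kakade},
\begin{equation}\label{eq_pdl}
U_\mu(h+g)-U_\mu(h)=\frac1{1-\gamma}\int\rho_\mu^{h+g}\Lambda .
\end{equation}
Consequently,
\begin{equation}\label{eq_value_bound}
|U_\mu(h+g)-U_\mu(h)|\le\frac{2cBB_r}{1-\gamma}[g].
\end{equation}

Inequality \eqref{eq_value_bound} holds for every reward, with $B_r$ replaced by a bound on that reward. Fix $y$, and let $U'$ be the value for the reward $r'(z)=p(y|z)$. This reward is at most $B/(1-\gamma)$, because $(1-\gamma)p(y|z)\le\rho^h_{p(\cdot|z)}(y)\le B$. Since $\rho_\mu^h(y)=(1-\gamma)(\mu(y)+\gamma U'_\mu(h))$, we get
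\begin{equation}\label{eq_rho_bound}
\sup_{y\in\cS}|\rho_\mu^{h+g}(y)-\rho_\mu^h(y)|\le C[g].
\end{equation}
Similarly, $Q(s,a;h)=r(s,a)+\gamma U_{p(\cdot|s,a)}(h)$ gives $|Q(s,a;h+g)-Q(s,a;h)|\le C[g]$. It follows that
\[
|D_{h+g}(s)-D_h(s)|\le C[g]+C|g(s)|.
\]
Together with \eqref{eq_value_bound} and \eqref{eq_rho_bound}, this proves \eqref{eq_lipschitz}.

By \eqref{eq_pdl}, the remainder in \eqref{eq_taylor} equals
\[
\frac1{1-\gamma}\int\Big(\rho_\mu^h\,(\Lambda-D_h\cdot g)+(\rho_\mu^{h+g}-\rho_\mu^h)\Lambda\Big).
\]
By \eqref{eq_Lambda} and \eqref{eq_rho_bound}, its absolute value is at most $C\|g\|_q^q+C[g]^2$. Finally, $[g]^2\le|\cS|\int_\cS\min\{|g|,1\}^2\le|\cS|\,\|g\|_q^q$. \qed

\subsection{Proof of Proposition \ref{prop_rounding}}\label{app_rounding}

Let $\delta\in(0,1/2]$ and $I=[\delta^{1/m},1/\delta]$. The form of the Gamma density and Markov's inequality give $P(\tau\notin I)\le C\delta$. Direct differentiation gives $\|\partial_t\varphi_t\|_{L^1}\le n/t$, and $\|v\cdot\nabla\varphi_t\|_{L^1}\le t^{-1/2}$ for unit vectors $v$.

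Take a net of $\cS$ with mesh $\delta^{1+1/(2m)}$ and at most $C\delta^{-n-n/(2m)}$ points, and move $y_k$ to a nearest point of the net. This changes $\varphi_{\ell^2\tau}(\cdot-y_k)$ in $L^1$ by at most $\delta/\ell$ when $\tau\in I$, and by at most $2$ otherwise. Averaging over $\tau$ shows that $G(\cdot-y_k)$ changes by at most $C\delta$. This is the rule under (M).

Under (G) we also discard the term if $\tau_k\notin I$. Otherwise we round $\tau_k$ down to an integer power of $1+\delta$, which changes the term by at most $n\delta$ in $L^1$. At most $C\delta^{-1}\log(1/\delta)$ such powers occur.

Since $\tau_k$ is independent of $(\cF_k,X_k,y_k)$, both rules give $\E[\|b_k\|_1|\cF_k]\le C\eta_k\delta$. It remains to take $\delta$ equal to a sufficiently small constant multiple of $\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem_commutator}}\label{app_commutator}

We may assume that $\|v\|_{L^\infty}\le1$. By Bernstein's inequality, a bounded function with Fourier transform supported in $\{|\xi|\le R\}$ is smooth and satisfies $\|\partial_iv\|_{L^\infty}\le R\|v\|_{L^\infty}$. Its derivatives satisfy the same support condition. In particular, all the operators below preserve the Schwartz space.

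For an integer $j$ let $T_j(v)=J^{2j}vJ^{-2j}$, and let $M_j$ be the supremum of $\|T_j(v)\|_{L^2\to L^2}$ over all $v$ as above. The product rule gives $J^2v=vJ^2-\ell^2(\Delta v)-2\ell^2\sum_i(\partial_iv)\partial_i$. Since Fourier multipliers commute with one another,
\[
T_{j+1}(v)=T_j(v)-\ell^2\,T_j(\Delta v)J^{-2}-2\ell\sum_{i=1}^nT_j(\partial_iv)\,\ell\partial_iJ^{-2}.
\]
On $L^2$ we have $\|J^{-2}\|\le1$ and $\|\ell\partial_iJ^{-2}\|\le1/2$. Hence, for $j\ge0$,
\[
M_{j+1}\le M_j(1+n\ell^2R^2+n\ell R)\le M_je^{2\lambda},\qquad\text{where }\lambda=\log(1+n\ell R).
\]
Since $M_0\le1$ and $T_{-j}(v)$ is the adjoint of $T_j(v)$, we obtain $M_j\le e^{2|j|\lambda}$ for all integers $j$.

Let $f$ and $g$ be Schwartz functions with unit $L^2$ norm and compactly supported Fourier transforms. The function
\[
\Phi(z)=\int v\,(J^{-z}f)\,\overline{J^{\bar z}g}
\]
is entire and bounded on every vertical strip. Imaginary powers of $J$ are unitary, so $|\Phi(z)|\le e^{2|j|\lambda}$ on the line $\operatorname{Re}z=2j$. The three lines theorem, applied between consecutive lines, gives $|\Phi(z)|\le e^{\lambda|\operatorname{Re}z|}$ for all $z$. Cauchy's estimate on the circle of radius $1/\lambda$ about a real point $t\ge0$ yields $|\Phi'(t)|\le\lambda e^{\lambda t+1}$. Integrating over $[0,m]$ gives
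\[
|\langle(J^mvJ^{-m}-v)f,g\rangle_{L^2}|=|\Phi(m)-\Phi(0)|\le e\,(e^{\lambda m}-1).
\]
Such $f$ and $g$ are dense in the unit sphere of $L^2$, which proves the lemma. \qed

\end{document}
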